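# The Limits of Double Separability: Auxiliary Variables for Multi-Label Softmax Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

DS-MLR partitions both the data and the $K$ classes of a multinomial logistic regression problem. It does so by writing the log-partition function as a minimum, over one auxiliary variable, of a sum over classes. We determine the cost of extending this reformulation to the softmax over label sets of size $s$, for $2\le s<K$. On every dataset of rank $r$ with an intercept, an exact reformulation as a minimum of $C^2$ class-separable functions needs at least $(K-s)r$ auxiliary variables, and $Kr$ suffice. For uniform error $\epsilon$, with no smoothness assumption, $\Theta(s\epsilon^{-1/2}\log K)$ auxiliary bits per data point are necessary and sufficient. This holds when $\epsilon$ is below an absolute constant, $s/\sqrt\epsilon\le K^{0.99}$, and the scores range over $[-R,R]$ with $\log K\le R\le K$. In the same range, a reformulation that treats all classes alike, as DS-MLR does, cannot reach error $\epsilon$ with any number of variables. Finally, we give an exact min–max reformulation with only $s$ variables per data point. For $K>2s$ this is optimal among smooth stationary-point reformulations.

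## 1 Introduction

We study softmax models whose data and parameters are both too large for one machine. The obstacle to distributing such a model is the log-partition function, which couples the weights of all $K$ classes. Raman et al. [1] remove the coupling with one auxiliary variable per data point. Their objective is *doubly separable*: it is a sum over pairs consisting of a data point and a class. Every value of the auxiliary variables gives an upper bound on the loss, and workers can decrease that bound independently.

Their method, DS-MLR, stores $N$ auxiliary numbers for $N$ data points, whereas the ADMM formulation they discuss stores order $NK$. They close by proposing an extension to extreme multi-label classification. The direct multi-label version of their model is the softmax over label sets of size $s$. Its partition function depends on only $s$ sums over classes, so one might expect $O(s)$ auxiliary variables to be enough. We show that this fails already for $s=2$. Table 1 summarizes the results.

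| Reformulation | $s=1$ | $s\ge2$ |
|---|---|---|
| Exact minimum, $C^2$ terms | 1 variable | between $K-s$ and $K$ variables |
| Minimum with error $\epsilon$, arbitrary terms | $O(\log(R/\epsilon))$ bits | $\Theta(s\epsilon^{-1/2}\log K)$ bits |
| Minimum, same term for every class | exact | constant error is unavoidable |
| Exact min–max | 1 variable | $s$ variables |

*Table 1: Auxiliary storage per data point. Rows 2 and 3 assume small $\epsilon$, $s/\sqrt\epsilon\le K^{0.99}$, and scores in $[-R,R]$ with $\log K\le R\le K$.*

Our contributions are the following.

1. We prove that an exact $C^2$ reformulation needs $(K-s)r$ variables on any rank-$r$ dataset with an intercept, even if data points share variables. For $s\ll K$, this is nearly a second copy of the model.
2. We find the optimal number of bits for approximate reformulations, up to a constant factor in the range of Table 1. The optimal construction records the $O(s/\sqrt\epsilon)$ highest-scoring classes.
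3. We show that retaining Lagrange multipliers, which [1] eliminates, reduces the exact cost to $s$ variables. In any smooth stationary-point reformulation with fewer than $K-s$ variables, at least $\lfloor s/2\rfloor$ directions must be maximized over.

These results concern reformulations of this particular loss. They do not bound the running time of arbitrary training algorithms. Some other multi-label losses, such as one-versus-all, are separable from the start.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4, 5 and 6 treat exact, approximate and min–max reformulations. Section 7 concludes, and the appendices contain the proofs.

## 2 Related Work

The bound behind DS-MLR appears in Bouchard [2] and was used for class-parallel training by Gopal and Yang [3]. Fagan and Iyengar [4] and Ruiz et al. [5] build stochastic methods on it. Böhning [6] uses a quadratic majorant instead. All of these are constructions for a single label. The softmax over $s$-subsets is known as conditional Bernoulli sampling [7, 8], and it appears in $n$-choose-$k$ models [9] and smooth top-$k$ losses [10]. We know of no earlier lower bound on its separable reformulations.

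The closest mathematical work is by Pass [11], on multi-marginal optimal transport. He uses coordinate exchanges and the signatures of mixed Hessians to bound the dimension of an optimal plan's support. He also computes these Hessians for costs of the form $\inf_b\sum_k f_k(z_k,b)$. We use both viewpoints. Minimizing the rank of a positive semidefinite matrix by changing its diagonal is a version of the Frisch problem of factor analysis [12], and we need a block form that is stable under perturbation. The rank of an off-diagonal Hessian block would give a lower bound of at most $s$ per data point here.

Our bit lower bound is a fooling-set argument in the sense of communication complexity [13]. Elicitation complexity [14] and calibration dimension, recently bounded for multi-label losses by Zhang [15], measure the dimension of a prediction. We fix the loss and measure the auxiliary information needed to separate it.

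## 3 Multi-Label Softmax Regression

Each data point $x_i\in\mathbb R^D$, $i=1,\dots,N$, has a set $Y_i\subset[K]$ of $s$ labels. Given scores $z\in\mathbb R^K$, put $a_k=e^{z_k}$. The model gives an $s$-set $Y$ the probability $\exp(\sum_{k\in Y}z_k-A_s(z))$, where

$$A_s(z)=\log e_s(a),\qquad e_s(a)=\sum_{|Y|=s}\ \prod_{k\in Y}a_k .$$

The partial derivatives of $A_s$ are the label marginals, so they lie in $[0,1]$ and sum to $s$. For weights $W=(w_1,\dots,w_K)$, the objective is

$$L(W)=\frac\lambda2\sum_k\|w_k\|^2-\frac1N\sum_i\sum_{k\in Y_i}w_k^Tx_i+\frac1N\sum_iA_s(w_1^Tx_i,\dots,w_K^Tx_i).$$

Only the last term couples the classes. For $s=1$, DS-MLR separates it using

$$A_1(z)=\min_{b\in\mathbb R}\sum_k\Big(e^{z_k+b}-\frac{b+1}K\Big).\tag{1}$$

## 4 Exact Reformulations

We say that the data *have an intercept* if some $\bar w$ satisfies $\bar w^Tx_i=1$ for all $i$. This holds if one feature is a nonzero constant, or if the $x_i$ are linearly independent.

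**Theorem 1.** *Let $2\le s<K$, and let the data have an intercept and span a space of dimension $r$. Suppose that, for all $W$ in a neighborhood of $0$,*

$$L(W)=\min_{b\in B}\Big[\Phi_0(b)+\sum_{k=1}^K\Phi_k(w_k,b)\Big],$$

*where $B\subset\mathbb R^m$ and $\Phi_0$ are arbitrary, and $\Phi_1,\dots,\Phi_K$ are $C^2$ on $\mathbb R^D$ times an open set containing $B$. Then $m\ge(K-s)r$. A representation with $m=Kr$ exists for all $W$.*

The terms may depend on the whole dataset. They need not be convex, and the minimizer need not be unique. For linearly independent data the bound is $N(K-s)$, compared with $N$ for $s=1$, so the order-$NK$ storage of ADMM returns.

The idea is that the off-diagonal Hessian of $A_s$ comes from a kernel of rank $s$. For $s=1$ this kernel is negative, which is the curvature that a minimum produces. For $s\ge2$ it has a positive direction. A separable majorant can dominate that direction only by curving away from the loss in almost every class, so each majorant touches the loss on a low-dimensional set. Appendix A gives the proof.

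## 5 Approximate Reformulations

We now drop smoothness and exactness. An *$\epsilon$-reformulation* consists of a set $B$ and arbitrary real functions $\phi_k$ such that

$$\Big|A_s(z)-\inf_{b\in B}\sum_k\phi_k(z_k,b)\Big|\le\epsilon\qquad\text{for all }z\in[-R,R]^K .$$

Let $\operatorname{bits}(\epsilon)$ be the least possible value of $\log_2|B|$. For $s=1$ and $\epsilon\le 1$, restricting $b$ in (1) to a grid of spacing $\sqrt\epsilon$ gives $\operatorname{bits}(\epsilon)\le\log_2(2R/\sqrt\epsilon+2)$, whatever $K$ is.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties. Let $2\le s\le cK$, $0<\epsilon\le c^2$ and $R\ge\log K$, and put $h=\min\{s/\sqrt\epsilon,\,K\}$.*

*(a) We have*
$$c\,h\log(2K/h)\ \le\ \operatorname{bits}(\epsilon)\ \le\ C\,h\log(KR/\epsilon).$$
*In particular, $\operatorname{bits}(\epsilon)=\Theta(s\epsilon^{-1/2}\log K)$ if $s/\sqrt\epsilon\le K^{0.99}$ and $R\le K$.*

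*(b) No $\epsilon$-reformulation has $\phi_1=\dots=\phi_K$, even with an infinite set $B$.*

Even at constant accuracy, then, the auxiliary variable costs as much as naming a label set. The theorem also bounds the number of real variables. Suppose that $B\subset[-1,1]^m$ and that the sum is $K^{O(1)}$-Lipschitz in $b$. Keeping one point of $B$ in each cell of a grid of spacing $\epsilon/K^{O(1)}$ gives a $2\epsilon$-reformulation. Hence $m=\Omega(s/\sqrt\epsilon)$ in the tight range, provided $2\epsilon\le c^2$.

For the lower bound, we take two score vectors whose high scores occupy different sets of about $h$ classes. Exchanging suitable coordinates raises the sum of their log-partition values by order $(s/h)^2$, but leaves any separable sum unchanged. The two vectors therefore cannot share a value of $b$. For the upper bound, we record the top $O(h)$ scores and replace the other classes by a Poisson variable with a separable correction. Appendices B–D give the proofs.

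## 6 Retaining the Multipliers

The derivation in [1] starts from a Lagrangian and then observes that the multiplier can be fixed at $1$. For $s\ge2$, keeping the multipliers changes the cost substantially.

**Theorem 3.** *Let $1\le s<K$.*

*(a) There is an analytic function $\phi$ such that, for all $z\in\mathbb R^K$,*
$$A_s(z)=\min_{b\in\mathbb R^{\lceil s/2\rceil}}\ \sup_{\beta\in\mathbb R^{\lfloor s/2\rfloor}}\ \sum_k\phi(z_k,b,\beta).$$
*The value is attained at a stationary point that depends analytically on $z$.*

*(b) Let $F(z,\theta)=\sum_k\phi_k(z_k,\theta)$ be $C^2$, with $\theta\in\mathbb R^m$ and $m<K-s$. Suppose that a $C^1$ map $\theta(z)$ satisfies $F(z,\theta(z))=A_s(z)$ and $\nabla_\theta F(z,\theta(z))=0$ on an open set. At every $z$ in this set with distinct coordinates, $\nabla^2_\theta F(z,\theta(z))$ has at least $\lceil s/2\rceil$ positive and $\lfloor s/2\rfloor$ negative eigenvalues.*

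For $K>2s$, part (b) shows that (a) is optimal in this class, both in the number of variables and in their division between minimization and maximization. For $s=2$ the construction reads

$$A_2(z)=\min_b\max_\beta\sum_k\Big[e^b\Big(\beta e^{z_k}-\frac{e^{2z_k}}2\Big)-\frac{e^b\beta^2/2+b+1}K\Big].$$

It has the doubly separable layout of DS-MLR, but it is not convex–concave. Appendix E proves the theorem.

## 7 Conclusion

Passing from one label to two raises the cost of an exact smooth minimization reformulation from one variable per data point to at least $K-2$. In the range of Table 1, approximation reduces this cost to a shortlist of order $s/\sqrt\epsilon$ classes, and no further. Saddle-point reformulations avoid the obstruction. We leave open whether a convex–concave reformulation with $O(s)$ variables exists.

## References

[1] P. Raman, S. Srinivasan, S. Matsushima, X. Zhang, H. Yun, S. V. N. Vishwanathan. DS-MLR: Exploiting double separability for scaling up distributed multinomial logistic regression. arXiv:1604.04706.

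[2] G. Bouchard. Efficient bounds for the softmax function and applications to approximate inference in hybrid models. NIPS workshop, 2007.

[3] S. Gopal, Y. Yang. Distributed training of large-scale logistic models. ICML, 2013.

[4] F. Fagan, G. Iyengar. Unbiased scalable softmax optimization. arXiv:1803.08577.

[5] F. Ruiz, M. Titsias, A. Dieng, D. Blei. Augment and reduce: Stochastic inference for large categorical distributions. arXiv:1802.04220.

[6] D. Böhning. Multinomial logistic regression algorithm. *Ann. Inst. Statist. Math.*, 1992.

[7] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.*, 1964.

[8] X.-H. Chen, A. Dempster, J. Liu. Weighted finite population sampling to maximize entropy. *Biometrika*, 1994.

[9] K. Swersky, D. Tarlow, R. Adams, R. Zemel, B. Frey. Probabilistic n-choose-k models for classification and ranking. NIPS, 2012.

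[10] L. Berrada, A. Zisserman, M. P. Kumar. Smooth loss functions for deep top-k classification. ICLR, 2018.

[11] B. Pass. On the local structure of optimal measures in the multi-marginal optimal transportation problem. arXiv:1005.2162.

[12] L. Ning, T. Georgiou, A. Tannenbaum, S. Boyd. Linear models based on noisy data and the Frisch scheme. *SIAM Review*, 2015.

[13] E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge, 1997.

[14] R. Frongillo, I. Kash. Elicitation complexity of statistical properties. *Biometrika*, 2021.

[15] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549.

[16] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. Cambridge, 1952.

[17] J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.

## Appendix A: Exact Reformulations

Fix $z$ with distinct coordinates, abbreviate $e_j=e_j(a)$, and define

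$$f(x)=\frac1{e_s}\sum_{j=0}^{s-1}(-x)^je_{s-1-j},\qquad \kappa(x,y)=-\frac{f(x)-f(y)}{x-y}-f(x)f(y).$$

Then $\kappa$ is a real symmetric polynomial of degree at most $s-1$ in each variable. Let $G$ be its $s\times s$ coefficient matrix. Put $V_{kj}=a_k^j$ for $1\le j\le s$, and $Q=VGV^T$. Thus $Q_{jk}=a_ja_k\kappa(a_j,a_k)$.

**Lemma 1.**

*(i) The matrix $\nabla^2A_s(z)-Q$ is diagonal.*

*(ii) $G$ has $\lfloor s/2\rfloor$ positive and $\lceil s/2\rceil$ negative eigenvalues.*

*(iii) If $s\ge2$, some $\zeta\in\mathbb C\setminus\{a_1,\dots,a_K\}$ satisfies $\kappa(\bar\zeta,\zeta)>0$.*

*Proof.* (i) Write $a_{-k}$ for $a$ with coordinate $k$ deleted. Dividing $\prod_j(1+a_jt)$ by $1+a_kt$ gives $e_{s-1}(a_{-k})=e_sf(a_k)$. Hence $\Pr(k\in Y)=a_kf(a_k)$. Also,
$$e_{s-1}(a_{-j})-e_{s-1}(a_{-k})=(a_k-a_j)\,e_{s-2}(a_{-j,-k}).$$
So $\Pr(j,k\in Y)=-a_ja_k(f(a_j)-f(a_k))/(a_j-a_k)$ for $j\ne k$. The Hessian is the covariance matrix of the label indicators, which proves (i).

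(ii) The first term of $\kappa$ equals
$$e_s^{-1}\sum_{i+j\le s-2}e_{s-2-i-j}(-x)^i(-y)^j .$$
In the basis $1,-x,\dots,(-x)^{s-2}$, its matrix is anti-triangular with constant positive antidiagonal. Shrinking the other entries to zero keeps it nonsingular. It therefore has the inertia of the reversal matrix of order $s-1$, namely $(\lfloor s/2\rfloor,\lceil s/2\rceil-1)$. Since $f$ has degree exactly $s-1$, the term $-f(x)f(y)$ adds one negative square.

(iii) The polynomial $f$ is nonconstant and is positive on $(-\infty,0]$. Suppose it has a zero in the upper half-plane. For small $\eta>0$, the open mapping theorem gives $\zeta$ near that zero with $f(\zeta)=-i\eta$. Then $\kappa(\bar\zeta,\zeta)=\eta/\operatorname{Im}\zeta-\eta^2>0$.

Otherwise all zeros of $f$ are real and positive. As $x$ increases to the smallest one, $(1/f)'(x)\to+\infty$. Hence $\kappa(x,x)=f(x)^2\big((1/f)'(x)-1\big)>0$ on an interval. ∎

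The next lemma needs no bound on the block-diagonal part.

**Lemma 2.** *Let $2\le s<K$ and $r\ge1$. There is $\eta>0$ such that every positive semidefinite matrix $M=\Delta-Q\otimes I_r+E$, where $\Delta$ is block diagonal with $K$ blocks of order $r$ and $\|E\|\le\eta$, has rank at least $(K-s)r$.*

*Proof.* Suppose not. Then there are such matrices $M_n$, with $E_n\to0$, whose kernels have dimension greater than $sr$. Let $\mathcal N$ be the space of all $\delta=(\delta_1,\dots,\delta_K)\in(\mathbb C^r)^K$ with
$$\sum_ka_kp(a_k)\delta_k=0\quad\text{for every polynomial $p$ of degree at most } s-1 .$$
It has codimension at most $sr$, and $Q\otimes I_r$ vanishes on it. Choose unit vectors $\delta^{(n)}\in\mathcal N\cap\ker M_n$, and pass to a subsequence converging to $\delta\in\mathcal N$. Then $\Delta_n\delta^{(n)}=-E_n\delta^{(n)}\to0$.

Take $\zeta$ from Lemma 1 and put $T=\operatorname{diag}\big(1/(a_k-\zeta)\big)\otimes I_r$. Since $T$ commutes with $\Delta_n$, we have $\Delta_nT^j\delta^{(n)}\to0$ for each $j$. Evaluating $M_n\succeq0$ at $T^j\delta^{(n)}$ and taking limits gives

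$$(T^j\delta)^*(Q\otimes I_r)(T^j\delta)\le0\qquad(j\ge0).\tag{2}$$

For $\xi\in\mathcal N$, let $v(\xi)=\sum_ka_k\xi_k/(a_k-\zeta)\in\mathbb C^r$. Because $(p(x)-p(\zeta))/(x-\zeta)$ is a polynomial,
$$\sum_ka_kp(a_k)(T\xi)_k=p(\zeta)\,v(\xi)\qquad(\deg p\le s-1).$$
Consequently $(T\xi)^*(Q\otimes I_r)(T\xi)=\kappa(\bar\zeta,\zeta)\|v(\xi)\|^2$. Moreover, $v(\xi)=0$ implies $T\xi\in\mathcal N$.

By (2) and induction, $T^j\delta\in\mathcal N$ for every $j\ge0$. Taking $p=1$ gives $\sum_ka_k\delta_k(a_k-\zeta)^{-j}=0$ for all $j$. This Vandermonde system forces $\delta=0$, a contradiction. ∎

*Proof of Theorem 1.* Absorb the regularizer and the label terms into the $\Phi_k$, and call the remaining term of the objective $\Lambda(W)$. Restrict each $w_k$ to the span of the data, and choose coordinates there with $N^{-1}\sum_ix_ix_i^T=I_r$. We may take $\bar w$ in this span.

Choose a small $z$ with distinct coordinates and let $W^*=(z_k\bar w)_k$. At $W^*$ every data point has score vector $z$, so $\nabla^2\Lambda(W^*)=\nabla^2A_s(z)\otimes I_r$. Let $\mathcal U$ be an open neighborhood of $W^*$ on which the representation holds and $\|\nabla^2\Lambda(W)-\nabla^2\Lambda(W^*)\|\le\eta$.

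Call $(W,b)$ a *contact pair* if $W\in\mathcal U$ and $b$ attains the minimum. For such a pair, $W$ is a local minimizer of $\sum_k\Phi_k(\cdot,b)-\Lambda$. Therefore the $C^1$ map
$$g(W,b)=\nabla_W\Big[\sum_{k\ge1}\Phi_k(w_k,b)-\Lambda(W)\Big]$$
vanishes there, and $\partial_Wg\succeq0$. By Lemmas 1(i) and 2, $\partial_Wg$ has rank at least $(K-s)r$.

By the implicit function theorem, the contact pairs lie locally in a $C^1$ manifold of dimension $Kr+m-(K-s)r=m+sr$. Countably many such manifolds cover all contact pairs, so their projections cover the open set $\mathcal U\subset\mathbb R^{Kr}$. A $C^1$ image of a manifold of dimension less than $Kr$ has measure zero. Hence $m+sr\ge Kr$.

For the converse, note that $\Lambda$ depends only on the projection $\Pi W\in\mathbb R^{Kr}$ of the weights onto the span of the data. Its gradient has a finite Lipschitz constant $\ell$. Thus, as in [6],
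$$\Lambda(W)=\min_{b\in\mathbb R^{Kr}}\Big[\Lambda(b)+\langle\nabla\Lambda(b),\Pi W-b\rangle+\frac\ell2\|\Pi W-b\|^2\Big],$$
and the bracket is separable over classes. ∎

## Appendix B: Sums of Bernoulli Variables

In Appendices B–D, $C$ and all implied constants are absolute, and $C$ may change from line to line.

For $\rho>0$, put $\pi_k=\rho a_k/(1+\rho a_k)$. With independent Bernoulli variables, we have the standard tilting identity [7]

$$A_s(z)=\sum_k\log(1+\rho a_k)-s\log\rho+\log\Pr\Big(\sum_k\mathrm{Ber}(\pi_k)=s\Big).\tag{3}$$

For $t$ on the unit circle put $\omega=t-1$, and let $I[g]$ be the mean of $g(t)t^{-s}$ over the circle. If $\chi$ is the probability generating function of $X$, then $I[\chi t^j]=\Pr(X=s-j)$.

We have $|e^{u\omega}|=e^{-u|\omega|^2/2}$ and $|1+\pi\omega|^2=1-\pi(1-\pi)|\omega|^2$. So a sum of independent Bernoulli and Poisson variables with variance $V$ satisfies

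$$|\chi|\le e^{-V|\omega|^2/2}.\tag{4}$$

Since $|\omega|$ is comparable to $|\arg t|$, for $v>0$ and bounded $j\ge0$ we have

$$\operatorname{mean}\big(|\omega|^je^{-v|\omega|^2}\big)\le Cv^{-(j+1)/2}.\tag{5}$$

For $0\le\pi\le1/4$, define $\Gamma_\pi=\log(1+\pi\omega)-\pi\omega$. Then

$$|\Gamma_\pi|\le\pi^2|\omega|^2,\qquad\Gamma_\pi=-\tfrac12\pi^2\omega^2+O(\pi^3|\omega|^3).\tag{6}$$

Finally, Newton's inequalities [16] imply that the law $P$ of a sum of independent Bernoulli variables satisfies

$$(j+1)P(j-1)P(j+1)\le jP(j)^2.\tag{7}$$

By taking limits, (7) also holds with an independent Poisson summand. In particular, these laws are log-concave and unimodal.

## Appendix C: The Lower Bounds in Theorem 2

Put
$$\mu=s-1,\qquad n=\Big\lfloor\min\Big\{\frac K{48},\frac\mu{300\sqrt\epsilon}\Big\}\Big\rfloor,\qquad d=\frac\mu{8n},\qquad q=\Big\lfloor\frac K{3n}\Big\rfloor .$$
For small $c$, the hypotheses give
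$$h/1200\le n\le h/48,\qquad 37.5\sqrt\epsilon\le d\le75c,\qquad q\ge\max\{16,\,2K/h\}.$$

**The score vectors.** Arrange $3nq$ of the classes into $n$ blocks, each consisting of $q$ triples. A word in $[q]^n$ selects one triple in each block. Give the three classes of each selected triple the levels $2,1,1$, and give every other class level $0$.

A class of level $l$ receives the probability $\pi^{(l)}=\mu/(2K)+ld$. Then $\sum_k\pi_k=\mu$, and every $\pi_k\le3d$. Define the scores by $a_k=K\pi_k/(1-\pi_k)$, which corresponds to $\rho=1/K$ in (3). Since $a_k\in[1/2,K]$, the scores lie in $[-R,R]$.

Consider two words that differ in at least $j=\lceil n/2\rceil$ blocks, with score vectors $z$ and $z'$. In each of $j$ such blocks, exchange three coordinates between $z$ and $z'$: the level-2 class of $z$ and the two level-1 classes of $z'$. Call the resulting vectors $z^-$ and $z^+$.

**Lemma 3.** *If $d$ is below an absolute constant, then*
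$$A_s(z^+)+A_s(z^-)-A_s(z)-A_s(z')\ge d^2/256 .$$

*Proof.* The vectors $z$ and $z'$ have the same generating function $\chi=\prod_k(1+\pi_k\omega)$. Those of $z^\pm$ are $\chi e^{\pm\Psi}$, where
$$\Psi=j\big[\log(1+\pi^{(2)}\omega)-2\log(1+\pi^{(1)}\omega)+\log(1+\pi^{(0)}\omega)\big].$$
Put $P_0=I[\chi]$ and $P_\pm=I[\chi e^{\pm\Psi}]$. The separable part of (3) cancels, so the quantity to be bounded is $\log(P_+P_-/P_0^2)$.

The second derivative of $\log(1+\pi\omega)$ in $\pi$ is $-\omega^2/(1+\pi\omega)^2$. Hence
$$\Psi=-\gamma d\,\mu\omega^2(1+O(d)),\qquad \gamma=\frac j{8n}\in\Big[\frac1{16},\frac18\Big].$$
Write $\xi=\mu|\omega|^2$. By (6), $\chi=e^{\mu\omega+\Gamma}$ with $|\Gamma|\le3d\xi$. For small $d$ we have $|\Gamma|+|\Psi|\le\xi/4$, while $|e^{\mu\omega}|=e^{-\xi/2}$. Taylor's theorem gives

$$\begin{aligned}
\chi&=e^{\mu\omega}+O(d\,\mathcal E),\\
\chi\sinh\Psi&=-\gamma d\,\mu\omega^2e^{\mu\omega}+O(d^2\mathcal E),\\
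\chi(\cosh\Psi-1)&=\tfrac12\gamma^2d^2\mu^2\omega^4e^{\mu\omega}+O(d^3\mathcal E),
\end{aligned}$$

where $\mathcal E=(1+\xi)^4e^{-\xi/4}$. By (5), $\mathcal E$ has mean $O(\mu^{-1/2})$. By Stirling's formula, $J=I[e^{\mu\omega}]=e^{-\mu}\mu^s/s!$ is of order $\mu^{-1/2}$.

The main terms can be computed exactly. Differentiate the identity
$$I[e^{(1+x)\mu\omega}]=J\,e^{-\mu x}(1+x)^s$$
twice and four times at $x=0$, and use $\mu=s-1$. This gives
$$I[\mu\omega^2e^{\mu\omega}]=-J,\qquad I[\mu^2\omega^4e^{\mu\omega}]=\frac{3s-1}{s-1}J .$$
Therefore $P_0=J(1+O(d))$, and
$$\frac{P_+-P_-}{2P_0}=\gamma d+O(d^2),\qquad\frac{P_++P_-}{2P_0}=1+\frac{3s-1}{2(s-1)}\gamma^2d^2+O(d^3).$$
Subtracting the squares of these two expressions yields
$$\frac{P_+P_-}{P_0^2}=1+\frac{2s}{s-1}\gamma^2d^2+O(d^3).$$
For small $d$, the logarithm is at least $\gamma^2d^2\ge d^2/256$. ∎

With our choice of $d$, the gain in Lemma 3 exceeds $5\epsilon$. Let $F(z,b)=\sum_k\phi_k(z_k,b)$ be an $\epsilon$-reformulation. For every $b$, separability gives

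$$A_s(z^+)+A_s(z^-)-2\epsilon\le F(z^+,b)+F(z^-,b)=F(z,b)+F(z',b).\tag{8}$$

It follows that no single $b$ is within $\epsilon/2$ of optimal for both $z$ and $z'$. Otherwise the right side of (8) would be at most $A_s(z)+A_s(z')+3\epsilon$, and the gain would be at most $5\epsilon$.

A Hamming ball of radius $n/2$ in $[q]^n$ contains at most $2^nq^{n/2}$ words. Greedy selection therefore gives at least $q^{n/2}2^{-n}\ge q^{n/4}$ words at pairwise distance at least $n/2$. These words need different values of $b$. Thus $\log_2|B|\ge(n/4)\log_2q$, which is the lower bound in (a).

If all the $\phi_k$ are equal, then $F(z,b)=F(z',b)$ for every $b$, because $z'$ is a permutation of $z$. A near-optimal $b$ for $z$ is then near-optimal for $z'$, a contradiction. This proves (b). ∎

## Appendix D: The Upper Bound in Theorem 2

**Lemma 4.** *Let $s\ge2$ and $n<K$, and suppose that $\nu=s/n$ is below an absolute constant. Fix a set $H$ of $n$ classes and positive values $a_k$, $k\in H$, with minimum $\tau$. Let the remaining $a_k$ range over the box $[0,\tau]^{[K]\setminus H}$. There is a family of $O(K^2/\nu^2)$ separable functions on this box, each at least $\log e_s(a)$, whose pointwise minimum is at most $\log e_s(a)+C\nu^2$.*

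*Proof.* By homogeneity, assume $\tau=1$. We construct one function for each $v\in[0,K]$ and then discretize $v$.

**Step 1: a reference distribution.** Let $g_j$ be the coefficient of $t^j$ in $e^{vt}\prod_{k\in H}(1+a_kt)$. Set
$$\rho=g_{s-1}/g_s,\qquad u_0=\rho v,\qquad \pi_k=\frac{\rho a_k}{1+\rho a_k}\quad(k\in[K]).$$
For $u\ge0$, let $P_u$ and $\chi_u$ be the law and the generating function of $\mathrm{Poi}(u)+\sum_{k\in H}\mathrm{Ber}(\pi_k)$.

Since $P_{u_0}(j)$ is proportional to $\rho^jg_j$, we have $P_{u_0}(s-1)=P_{u_0}(s)$. Call this value $p$. By log-concavity it is the largest atom of $P_{u_0}$, and $p\le1/2$.

Let $\sigma^2$ be the variance of $P_{u_0}$. Two independent copies differ with probability at least $1/2$, so $\sigma^2\ge1/4$. Chebyshev's inequality puts mass at least $3/4$ on at most $4\sigma+1\le6\sigma$ integers, so $p\ge1/(8\sigma)$.

The mean of $P_{u_0}$ is at most $s$. This is a case of Darroch's rule [17], and we include the argument. Let $P^{(k)}$ be the law with the $k$th Bernoulli variable removed. If $P^{(k)}(s-1)<p$, then both $P^{(k)}(s)$ and $P^{(k)}(s-2)$ exceed $p$, contradicting unimodality. Hence
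$$sp=u_0P_{u_0}(s-1)+\sum_{k\in H}\pi_kP^{(k)}(s-1)\ge p\Big(u_0+\sum_{k\in H}\pi_k\Big).$$

Put $\delta=\rho/(1+\rho)$. Then $\pi_k\ge\delta$ on $H$ and $\pi_k\le\delta$ off $H$. At most $2s\le n/2$ of the $\pi_k$ with $k\in H$ exceed $1/2$. Each of the others contributes at least $\delta/2$ to $\sigma^2$. Altogether,

$$\frac14\le\sigma^2\le s,\qquad p\ge\frac1{8\sigma},\qquad\delta\le\frac{4\sigma^2}n\le4\nu,\qquad\rho\le1.\tag{9}$$

**Step 2: the separable correction.** For $0\le\pi\le\delta$, define the real number $\psi(\pi)=I[\chi_{u_0}\Gamma_\pi]/p$. By (7),
$$I[\chi_{u_0}\omega^2]=P_{u_0}(s-2)-p\le-p/s .$$
Using (4)–(6) and (9), we obtain
$$\psi(\pi)\ge\frac{\pi^2}{2s}-\frac{C\pi^3}{\sigma^3}\ge\pi^2\Big(\frac1{2s}-\frac Cn\Big)\ge0,\qquad \psi(\pi)\le\frac{C\pi^2}{\sigma^2}.$$

For a point of the box, write
$$u=\sum_{k\notin H}\pi_k,\quad x=u-u_0,\quad S=\sum_{k\notin H}\psi(\pi_k),\quad P=\Pr\Big(\sum_{k=1}^K\mathrm{Ber}(\pi_k)=s\Big).$$
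We claim that

$$\log(P/p)\le S+C\nu^2\ \text{ always},\qquad \log(P/p)\ge S-C\nu^2\ \text{ if }|x|\le\nu^2.\tag{10}$$

**Step 3: points far from the reference.** Let $V=\sigma^2+x$ be the variance of $P_u$, and let $C_0\ge64$ be a large absolute constant.

If $V\ge C_0\sigma^2$, the full Bernoulli sum has variance at least $(1-\delta)V$. Then (4) and (5) give $P\le C/\sqrt V\le p$.

If $V\le\sigma^2/C_0$, that sum has mean at most $s+x\le s-\sigma^2/2$ and variance at most $V$. Chebyshev's inequality gives $P\le4/(C_0\sigma^2)\le p$.

Since $S\ge0$, the first claim in (10) holds in both cases.

**Step 4: the remaining points.** Suppose $\sigma^2/C_0<V<C_0\sigma^2$, and let $y=\min\{1,|x|/\sqrt s\}$. With $\Gamma=\sum_{k\notin H}\Gamma_{\pi_k}$, we have $|\Gamma|\le\delta V|\omega|^2$ and
$$P=I[\chi_ue^\Gamma]=P_u(s)+pS+I[(\chi_u-\chi_{u_0})\Gamma]+I[\chi_u(e^\Gamma-1-\Gamma)].$$
By (4) and (5), the last term is $O(\delta^2/\sigma)$. Since $\partial_u\chi_u=\omega\chi_u$,

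$$|\chi_u-\chi_{u_0}|\le\min\{2,|x||\omega|\}\,e^{-\sigma^2|\omega|^2/(2C_0)}.\tag{11}$$

So the third term is $O\big((\delta/\sigma)\min\{1,|x|/\sigma\}\big)$. By (9), $\delta\min\{1,|x|/\sigma\}\le4\nu y$. Thus

$$P/p=P_u(s)/p+S+O(\nu y+\nu^2).\tag{12}$$

To bound the first term, let $\varrho(u)=P_u(s)/P_u(s-1)$. From $\partial_uP_u(j)=P_u(j-1)-P_u(j)$ and (7),
$$\varrho'(u)=1-\frac{P_u(s)P_u(s-2)}{P_u(s-1)^2}\ge\frac1s,\qquad \partial_u\log P_u(s)=\frac1{\varrho(u)}-1 .$$
Since $\varrho(u_0)=1$, we have $\varrho(u)\ge1+x/s$ for $x\ge0$, and $0<\varrho(u)\le1+x/s$ for $x\le0$. Integration gives
$$\log\frac{P_u(s)}p\le s\log(1+x/s)-x\le-\frac{y^2}4 .$$
The last step uses $\log(1+t)-t\le-t^2/4$ on $(-1,1]$, together with monotonicity in $|x|$ on each side of $0$. Hence $P_u(s)/p\le1-y^2/8$. Since $C\nu y-y^2/8=O(\nu^2)$, equation (12) proves the first claim in (10).

If $|x|\le\nu^2$, we are in the case of Step 4. Then (11) gives $P_u(s)/p=1+O(\nu^2)$. Also $0\le S\le C\delta u/\sigma^2=O(\nu)$. Equation (12) becomes $P/p=1+S+O(\nu^2)$, which proves the second claim.

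**Step 5: discretization.** By (3) and (10), the separable function
$$U_v=\sum_k\log(1+\rho a_k)-s\log\rho+\log p+\sum_{k\notin H}\psi(\pi_k)+C\nu^2$$
majorizes $\log e_s(a)$ on the box. It is within $O(\nu^2)$ of $\log e_s(a)$ wherever $|x|\le\nu^2$.

Fix a point of the box and regard $x$ as a function of $v$. Then $x(0)\ge0\ge x(K)$. Since $dg_j/dv=g_{j-1}$, log-concavity gives $-1\le-\rho^2\le d\rho/dv\le0$. Hence $|dx/dv|\le3K$. Any grid in $[0,K]$ of spacing $\nu^2/(3K)$ therefore contains a $v$ with $|x(v)|\le\nu^2$. ∎

*Proof of the upper bound.* Take $n=\lceil C_1s/\sqrt\epsilon\rceil$, with $C_1$ large enough that Lemma 4 has error at most $\epsilon/2$. Let $\mathcal G$ be the set of multiples of $\epsilon/(2s)$ in $[-R,R+\epsilon/(2s)]$.

Suppose first that $n<K$. A value of $b$ specifies an $n$-set $H$, a vector $(t_k)_{k\in H}\in\mathcal G^H$, and a function $U$ from Lemma 4 for the values $a_k=e^{t_k}$. With $t_*=\min_{k\in H}t_k$, define
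$$F(z,b)=U\big((e^{\min(z_k,t_*)})_{k\notin H}\big)+\sum_{k\in H}(z_k-t_k)_++\sum_{k\notin H}(z_k-t_*)_+ .$$
This function is separable. It majorizes $A_s$, because $A_s$ is nondecreasing and 1-Lipschitz in each coordinate.

Given $z$, let $H$ index its $n$ largest coordinates, and round those coordinates up to $\mathcal G$. Both penalty sums then vanish. Rounding increases $A_s$ by at most $\epsilon/2$, since the partial derivatives sum to $s$. The best $U$ adds at most another $\epsilon/2$. There are at most $(K|\mathcal G|)^n\cdot O(K^2/\nu^2)$ values of $b$, so $\log|B|=O(h\log(KR/\epsilon))$.

If $n\ge K$, use $F(z,t)=A_s(t)+\sum_k(z_k-t_k)_+$ with $t\in\mathcal G^K$. In this case $K=O(h)$, and the same bound follows. ∎

## Appendix E: Min–Max Reformulations

*Proof of Theorem 3(a).* Put $\ell_j=(-1)^{j-1}j^{-1}\sum_ke^{jz_k}$. Then $e_s(a)=E(\ell_1,\dots,\ell_s)$, where $E$ is the coefficient of $t^s$ in $\exp(\sum_j\ell_jt^j)$. In each monomial of $E$, the indices sum to $s$.

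Let $n=\lceil s/2\rceil$. With $\ell_1,\dots,\ell_{n-1}$ fixed, $E$ is affine in $\ell_n,\dots,\ell_s$, except for the term $\ell_n^2/2$ when $s$ is even. Form $\widehat E$ from $E$ by replacing $\ell_j$ with $b_j$ for $j<n$. If $s$ is even, also replace $\ell_n^2/2$ with $\beta_n\ell_n-\beta_n^2/2$. Set
$$F=e^{b_0}\widehat E-b_0-1+\sum_{j=1}^{n-1}\beta_j(\ell_j-b_j).$$
There are $\lceil s/2\rceil$ variables $b_j$ and $\lfloor s/2\rfloor$ variables $\beta_j$. Since $F$ is affine in $(\ell_1,\dots,\ell_s)$, it has the form $\sum_k\phi(z_k,b,\beta)$.

The supremum over $\beta$ is infinite unless $b_j=\ell_j$ for $1\le j<n$. In that case it equals $e^{b_0}e_s(a)-b_0-1$, whose minimum over $b_0$ is $A_s(z)$. The stationary point has $b_0=-A_s(z)$, $b_j=\ell_j$ and $\beta_j=e^{b_0}\partial\widehat E/\partial b_j$ for $1\le j<n$, together with $\beta_n=\ell_n$ when $s$ is even. ∎

*Proof of Theorem 3(b).* Let $J$ be the Jacobian of $\theta(z)$. Stationarity gives $\nabla A_s=F_z$ and $F_{\theta z}+F_{\theta\theta}J=0$. Differentiating the first identity yields
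$$M:=F_{zz}-\nabla^2A_s=J^TF_{\theta\theta}J .$$
Thus $\operatorname{rank}M\le m<K-s$. By Lemma 1(i), $M=\Delta-VGV^T$ with $\Delta$ diagonal.

Since $\dim\ker M>s$, some nonzero $\delta\in\ker M$ satisfies $V^T\delta=0$. Then $\Delta\delta=0$. Any $s$ rows of $V$ are linearly independent, so $\delta$ has more than $s$ nonzero entries. Hence $\Delta$ vanishes on some set $Z$ of $s$ classes.

The principal submatrix $M_{ZZ}=-V_ZGV_Z^T$ is congruent to $-G$. By Lemma 1(ii), it has $\lceil s/2\rceil$ positive and $\lfloor s/2\rfloor$ negative eigenvalues. Therefore $M$, and hence $F_{\theta\theta}$, has at least that many of each sign. ∎
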